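# What Is a Trajectory Worth? Minimax Rates for Pooled and Individual Stationary Distribution Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward off-policy evaluation when the only function approximation available is a finite class containing the stationary distribution correction. The data are $N$ transitions in independent stationary trajectories of length $L$. We assume known behavior policies, bounded policy ratios, corrections bounded above and below, and a target chain that contracts variance at rate $1/H$. We determine the minimax mean square error, uniformly over state spaces, up to constants for classes of fixed size and large $H$. If the correction of each behavior policy is modeled, a trajectory of length $L\le H$ is worth $\Theta(\sqrt L)$ independent transitions. If only the pooled correction is modeled, as in the estimated mixture policy (EMP) method, it is worth $\Theta(\log 2L)$ transitions, already for two behavior policies. For long trajectories the two errors are $H^{3/2}/N$ and $H^2/(N\log H)$, against $H/N$ for independent transitions. The pooled lower bound holds even when the labels, the behavior policies and the mixed policy are all known.

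## 1 Introduction

Stationary distribution corrections allow a policy to be evaluated from logged data without multiplying importance weights over a long horizon (Liu et al., 2018). Chen et al. (2019) extend this approach to several behavior policies. They observe that a transition drawn from the pooled data has the same law as a transition of one *mixed policy*. Their method, EMP, therefore fits one pooled correction. They state an $O(1/N)$ error bound for a well-specified model, with a problem-dependent constant. They also ask whether information about the individual behavior policies, used through better weights, can improve EMP.

Logged data usually consist of trajectories, and the reduction to a mixed policy concerns only single transitions. In this paper we determine how much this difference costs. Let $H$ be the relaxation time of the target chain (Assumption 1) and let $L_*=\min\{L,H\}$. Under the coverage conditions of Section 2.1, and for a class of fixed size, the minimax mean square errors (MSE) have the following orders, capped at one.

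| The class contains | $L=1$ | General $L$ | $L\ge H$ |
|---|---|---|---|
| each behavior policy's correction | $H/N$ | $H\sqrt{L_*}/N$ | $H^{3/2}/N$ |
| only the pooled correction | $H/N$ | $HL_*/(N\log 2L_*)$ | $H^2/(N\log H)$ |

The second row limits every modification of EMP that keeps its model. No kernel, weighting scheme or estimate of the behavior policies can do better in the worst case. The first row shows that modeling the individual *corrections* does help, by a factor of order $\sqrt{L_*}/\log 2L_*$ and no more. To our knowledge, the first row is new even for one behavior policy.

## 2 Background and Related Work

### 2.1 Infinite-Horizon Evaluation from Trajectories

Consider an MDP with finite state and action spaces of arbitrary size and rewards $r(s,a)\in[0,1]$. The target policy $\pi$ has state transition matrix $P$, stationary distribution $d_\pi$ and average reward $R_\pi$. We write $\mathbb E_\pi$ and $\mathrm{Var}_\pi$ for moments under the stationary target chain.

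The known behavior policies $\pi_1,\dots,\pi_m$ have stationary distributions $d_1,\dots,d_m$. We observe $n$ independent labeled trajectories, each with $L$ transitions and their rewards, so $N=nL$. A fraction $w_j$ of them start from $d_j$ and follow $\pi_j$. Following Chen et al. (2019), define the pooled distribution and the mixed policy by
$$d_0=\sum_jw_jd_j,\qquad d_0(s)\pi_0(a|s)=\sum_jw_jd_j(s)\pi_j(a|s).$$
Then $d_0$ is stationary for $\pi_0$. The *individual corrections* are $\omega_j=d_\pi/d_j$, and the *pooled correction* is $\omega=d_\pi/d_0$. States of stationary probability zero are ignored. Fix $C\ge3$ and a positive integer $H$.

**Assumption 1.** $\mathrm{Var}_\pi(Pf)\le(1-1/H)\,\mathrm{Var}_\pi(f)$ for every $f$.

**Assumption 2.** For every $j$, $\pi\le C\pi_j$ and $d_j/C\le d_\pi\le Cd_j$.

Assumption 1 says that $P$ contracts the $\chi^2$ divergence to $d_\pi$ by the factor $1-1/H$. By joint convexity and data processing, it holds if the target chain restarts from a fixed distribution with probability $1/H$ per step. This is the usual representation of discounting, and all our hard instances have this form.

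The learner has a finite class $\Omega$, whose functions take values in $[1/C,C]$, of one of two kinds.

- **Individual model.** $\Omega$ consists of $m$-tuples of functions and contains $(\omega_1,\dots,\omega_m)$.
- **Pooled model.** $\Omega$ consists of single functions and contains $\omega$.

The models coincide when $m=1$. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,c_1,\dots$ depend only on $C$.

### 2.2 Learning Stationary Distribution Corrections

Liu et al. (2018), Nachum et al. (2019) and Uehara et al. (2020) learn corrections by testing balance equations against a critic class. The closest result on realizability alone is by van der Laan and Kallus (2026). They show that a realizable occupancy ratio suffices, without critic completeness, given transitions sampled from an offline distribution. Our bound at $L=1$ rests on the same principle. Our contribution is the dependence on trajectory length and on pooling, with matching lower bounds.

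### 2.3 Multiple Behavior Policies and Dependent Data

Kallus et al. (2021) show that logger identities do not change the semiparametric efficiency bound, and they extend this observation to the setting of EMP. Lai et al. (2020) optimize the weights of per-policy estimators. Kallus and Uehara (2022) treat efficiency under both transition and trajectory sampling. Efficiency theory fixes the MDP as $N$ grows. Our bounds are uniform over MDPs, and our hard instances have state spaces that grow with $N$. They therefore contradict neither that theory nor the pointwise $O(1/N)$ rate of Chen et al.

Nagaraj et al. (2020) and Duan and Wainwright (2022) study the cost of Markov dependence in regression and in temporal difference learning. Foster et al. (2022) and Jia et al. (2024) prove offline lower bounds under value realizability. From these last two works we borrow the idea of hiding a small chain inside a large state space.

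## 3 Single Behavior Policy

### 3.1 A Square-Root Law

We state the upper bound for any $m$, because Section 4 uses it for comparison.

**Theorem 1.** Consider the individual model under Assumptions 1 and 2.

(a) For any $m$, there is an estimator, which uses $C$ and $H$, such that
$$\mathbb E(\hat R-R_\pi)^2\lesssim \frac{H\sqrt{L_*}\,\log 2|\Omega|}{N}.$$

(b) Let $H\ge400$ and $n,L\ge1$. There is a family of MDPs satisfying the assumptions, with $m=1$ and $|\Omega|=2$, on which every estimator has worst-case MSE at least
$$c\min\left\{1,\frac{H\sqrt{L_*}}{N}\right\}.$$
The policies, the reward function and $\Omega$ are known and are the same throughout the family.

### 3.2 Where the Square Root Comes From

Let $\rho_t=\pi(a_t|s_t)/\pi_j(a_t|s_t)$. The stationarity equation of Liu et al. (2018) and the Markov property give
$$\mathbb E[\rho_t\,\omega_j(s_t)\mid s_{t+1},a_{t+1},s_{t+2},\dots]=\omega_j(s_{t+1}).\tag{1}$$
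So the residuals of the true correction are martingale differences in reversed time.

To compare two candidate corrections, we sum a one-step balance statistic along the trajectory. If its terms decorrelate within $\sqrt L$ steps, the sum is as good as $\sqrt L$ independent terms. If they stay correlated for longer, they can be predicted from the future. By (1), that prediction then serves as a critic that identifies the true candidate. Appendix B combines the two tests in one statistic.

In the hard instance, the target carries a probability flow of order $1/H$ along a corridor of length about $\sqrt{L_*}$. The behavior policy performs a random walk in the corridor. The entrance is hidden, so the learner notices an entry only if the walk crosses half of the corridor. This happens for a fraction of order $1/\sqrt{L_*}$ of the entries. Appendix D gives the details.

## 4 Multiple Behavior Policies

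### 4.1 A Logarithmic Law for the Pooled Correction

**Theorem 2.** Consider the pooled model under Assumptions 1 and 2.

(a) For any $m$, there is an estimator, which uses $C$ and $H$, such that
$$\mathbb E(\hat R-R_\pi)^2\lesssim \frac{HL_*\log 2|\Omega|}{N\log 2L_*}.$$

(b) Let $H\ge400$, $L\ge1$ and $n$ be even. There is a family of MDPs satisfying the assumptions, with $m=2$, $w_1=w_2=1/2$ and $|\Omega|=2$, on which every estimator has worst-case MSE at least
$$c\min\left\{1,\frac{HL_*}{N\log 2L_*}\right\}.$$
The policies $\pi,\pi_1,\pi_2$, the mixed policy $\pi_0$, the reward function and $\Omega$ are known and are the same throughout the family.

The proofs are in Appendices C and E. Part (b) also applies to any larger class containing the two candidates, such as the one-parameter segment joining them.

### 4.2 Why Pooled Trajectories Differ from Mixed-Policy Trajectories

The pooled correction satisfies the balance equation after averaging over the label. A trajectory keeps its label, so (1) can fail for $\omega$. In our hard instance, a slowly changing hidden variable biases the two behavior policies' data in opposite directions. The biases cancel exactly in $d_0$, but persist for about $H$ steps within each trajectory. The remaining benefit of a long trajectory is that it supports importance weights over about $\log L_*$ consecutive steps.

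**Corollary 1.** Let $L\ge H\ge400$, let $n$ be even and let $N\ge H^2$. On the family of Theorem 2(b), the following experiments have the same pooled transition law, the same class and the same $N$. Their minimax errors are:

1. $O(H/N)$ for $N/2$ independent transitions from each behavior policy;
2. $O(H^{3/2}/N)$ for $n$ trajectories from the mixed policy;
3. $\Theta(H^2/(N\log H))$ for $n/2$ trajectories from each behavior policy.

*Proof.* Items 1 and 3 follow from Theorem 2. Assumption 2 passes to $(\pi_0,d_0)$ by averaging, so Theorem 1(a) with $m=1$ gives item 2. ∎

## 5 Conclusion

Under correction realizability and two-sided coverage, replacing several behavior policies by their mixed policy preserves the minimax rate for independent transitions but not for long trajectories. Knowing the individual policies does not remove the loss. Modeling their corrections does, provided the class does not become much larger.

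Our lower bounds do not address the factor $\log|\Omega|$. Our estimators compare all pairs in $\Omega$ and need the policy ratios. Efficient algorithms for large classes, upper bounds for unknown behavior policies, and sharp rates for unequal trajectory lengths remain open.

## Appendix A. From Pairwise Tests to an Estimator

### A.1 Blocks and Concentration

By Assumption 1, $P$ has norm at most $(1-1/H)^{1/2}$ on centered functions. Hence
$$\mathbb E_\pi(f(s_0)-f(s_k))^2\ge 2(1-e^{-k/(2H)})\mathrm{Var}_\pi f\ge\frac{k}{2H}\mathrm{Var}_\pi f,\qquad 1\le k\le H.\tag{2}$$
A variance is a minimum over constants, so Assumptions 1 and 2 give, for behavior $j$,
$$\mathbb E_j\mathrm{Var}_j(f(s_1)|s_0)\ge C^{-2}\,\mathbb E_\pi\mathrm{Var}_\pi(f(s_1)|s_0)\ge\frac{\mathrm{Var}_\pi f}{C^2H}\ge\frac{\mathrm{Var}_jf}{C^3H}.$$
Thus the $\lceil2C^3H\rceil$-step behavior kernel has norm at most $1/2$ on centered functions.

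Cut each trajectory into *blocks* of $L_*$ transitions, separated by gaps of $\lceil2C^3H\rceil$ steps. This gives $b\asymp L/L_*$ blocks per trajectory. They form a stationary Markov chain $B_1,\dots,B_b$ whose kernel $\mathbf P$ has norm at most $1/2$ on centered functions. The next lemma uses the operator method of León and Perron (2004) and Fan et al. (2021).

**Lemma 1.** If $|X|\le1/16$, then $\mathbb E\exp(-\sum_iX(B_i))\le\exp(b(-\mathbb EX+8\,\mathrm{Var}X))$.

*Proof.* Put $v=\mathrm{Var}X\le1/256$, $\tilde X=X-\mathbb EX+8v$ and $\phi=e^{-\tilde X}$. Then $|\tilde X|\le1/4$ and $\mathbb E\tilde X\ge4\mathbb E\tilde X^2$. It follows that $\mathbb E\phi\le1$ and
$$\mathbb E\frac1{2/\phi-1}\le\mathbb E\frac1{1+2\tilde X}\le1-2\mathbb E\tilde X+8\mathbb E\tilde X^2\le1.$$
Cauchy–Schwarz now gives $(\mathbb E\sqrt\phi f)^2\le\mathbb E(2-\phi)f^2$ for every $f$. With $q(f)=\frac12(\mathbb Ef)^2+\frac12\mathbb Ef^2$, this says $q(\sqrt\phi f)\le\mathbb Ef^2$.

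Splitting off the means shows $|\langle f,\mathbf Pf'\rangle|\le\sqrt{q(f)q(f')}$. Hence $\|\sqrt\phi\,\mathbf P\sqrt\phi\|\le1$, and
$$\mathbb E\prod_i\phi(B_i)=\langle\sqrt\phi,(\sqrt\phi\,\mathbf P\sqrt\phi)^{b-1}\sqrt\phi\rangle\le1.\qquad∎$$

### A.2 Selection and Evaluation

Let $\alpha_j^\eta$ be the function that hypothesis $\eta\in\Omega$ assigns to behavior $j$. In the pooled model it does not depend on $j$. Let $\eta^*$ be the true hypothesis, and put
$$\mathrm{err}(\eta)=\sum_jw_j\mathrm{Var}_\pi(\alpha_j^\eta/\alpha_j^{\eta^*}),\qquad \bar{\mathbb E}=\sum_jw_j\mathbb E_j.$$
The selection rule below follows ρ-estimation (Baraud et al., 2017).

**Lemma 2.** Let $1\le\kappa\le H$. Suppose we have statistics $\Phi_{\eta,\eta'}=-\Phi_{\eta',\eta}$ of a labeled block such that every $\Phi=\Phi_{\eta^*,\eta}$ satisfies
$$|\Phi|\lesssim1,\qquad\bar{\mathbb E}\Phi^2\lesssim\bar{\mathbb E}\Phi,\qquad\bar{\mathbb E}\Phi\gtrsim\kappa\,\mathrm{err}(\eta)/H.\tag{3}$$
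Then some estimator has MSE $\lesssim HL_*\log(2|\Omega|)/(\kappa N)$.

*Proof.* Let $\mathcal T(\eta,\eta')$ be the sum of $\gamma\Phi_{\eta,\eta'}$ over all $nb$ blocks, for a small constant $\gamma$. Lemma 1 and the independence of the trajectories give
$$\mathbb Ee^{-\mathcal T(\eta^*,\eta)}\le \exp\big(nb(-\gamma\bar{\mathbb E}\Phi+8\gamma^2\bar{\mathbb E}\Phi^2)\big)\le e^{-cnb\kappa\,\mathrm{err}(\eta)/H}.$$
So, with probability at least $1-|\Omega|e^{-x}$, every $\eta$ satisfies $\mathcal T(\eta^*,\eta)\ge cnb\kappa\,\mathrm{err}(\eta)/H-x$.

Choose $\hat\eta$ to maximize $\min_{\eta'}\mathcal T(\eta,\eta')$. On the event above, $\mathcal T(\hat\eta,\eta^*)\ge-x$, and antisymmetry gives $\mathrm{err}(\hat\eta)\le2xH/(cnb\kappa)$. Integrating the tail,
$$\mathbb E\,\mathrm{err}(\hat\eta)\lesssim H\log(2|\Omega|)/(nb\kappa).$$

Using the first transition of each block, let $A_\eta$ be the average of $\rho_0\alpha_j^\eta(s_0)(r_0-R_\pi)$ and $A'_\eta$ the average of $\rho_0\alpha_j^\eta(s_0)$. In both models, a change of measure gives $|\mathbb EA_\eta|^2\le\mathrm{err}(\eta)$ and $\mathbb EA'_\eta\ge1/C$. Let $\Delta$ be the largest deviation of these $2|\Omega|$ averages from their means. Lemma 1, applied to small multiples of the summands, gives $\mathbb E\Delta^2\lesssim\log(2|\Omega|)/(nb)$.

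Let $\hat R$ be the average of the rewards $r_0$ with weights $\rho_0\alpha_j^{\hat\eta}(s_0)$, or zero if all weights vanish. Then $(\hat R-R_\pi)A'_{\hat\eta}=A_{\hat\eta}$ and $|\hat R-R_\pi|\le1$. Therefore
$$|\hat R-R_\pi|\le C\big(\sqrt{\mathrm{err}(\hat\eta)}+2\Delta\big).$$
The claim follows from $nb\asymp N/L_*$ and $\kappa\le H$. ∎

In the next two appendices, $\alpha$ is the true function, $\beta$ is a competitor, and $g=\beta/(\alpha+\beta)$. A subscript $t$ on a state function means evaluation at $s_t$. Since $g$ is bounded away from $0$ and $1$, we have $\mathrm{Var}_\pi(\beta/\alpha)\lesssim\mathrm{Var}_\pi g$. For the same reason, with $\psi=-\log(1-g)$,
$$\frac{g_t-g_u}{1-g_t}-(\psi_t-\psi_u)\asymp(g_t-g_u)^2.\tag{4}$$
Indeed, the left side is $x-\log(1+x)$ for $x=(g_t-g_u)/(1-g_t)$. We write $[x]_\Lambda$ for $x$ clipped to $[-\Lambda,\Lambda]$.

## Appendix B. Proof of Theorem 1(a)

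Fix a behavior policy and one block, so that $\alpha=\omega_j$. Put $\ell=\sqrt{L_*}$. We verify (3) with $\kappa=\ell$ for each behavior separately, and then average over $j$. Sums run over the transitions $0,\dots,L_*-1$ unless restricted.

### B.1 The Statistic

Let $U_t=\rho_t\alpha_t-\alpha_{t+1}$ and $V_t=\rho_t\beta_t-\beta_{t+1}$. Define
$$\begin{aligned}
Z_t&=(1-g_{t+1})V_t-g_{t+1}U_t=\rho_t(\alpha_t+\beta_t)(g_t-g_{t+1}),\\
W_t&=(1-g_{t+1})V_t+g_{t+1}U_t=Z_t+2g_{t+1}U_t,\\
D_t&=\rho_t(g_t-g_{t+1})^2.
\end{aligned}$$
These are bounded, and $Z_t^2\lesssim D_t$. With $\lambda=1-1/\ell$, set $Y_{L_*}=0$ and $Y_t=\lambda Y_{t+1}+Z_t$. Put
$$S_t=\frac1\ell\sum_{u\ge t}Z_u,\qquad J_t=\frac{2\lambda}\ell\sum_{u\ge t}Y_{u+1}W_u,$$
$$Q_t=\frac1\ell\Big(Y_t^2+\sum_{u\ge t}\big((1-\lambda^2)Y_{u+1}^2+D_u\big)\Big).$$
Let $\mathcal A$ be the event that $Q_t\ge1$ or $|J_t|\ge1$ for some $t$. Let $\sigma$ be the largest such $t$, with $\sigma=0$ off $\mathcal A$. This is a stopping time for the reversed filtration generated by $(s_t,a_t,s_{t+1},\dots)$. The statistic is
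$$\Phi=J_\sigma+\Lambda'[S_0]_\Lambda,$$
with constants $\Lambda,\Lambda'$ chosen below.

Exchanging $\alpha$ and $\beta$ negates $Z,Y,S,J$ and fixes $W,D,Q,\sigma$. So $\Phi$ is antisymmetric. Since $Y_{\sigma+1}^2<\ell$, the last increments of $Q$ and $J$ are bounded. Hence $Q_\sigma$, $J_\sigma$ and $\Phi$ are bounded. Write
$$q=\mathbb EQ_\sigma,\qquad e=\mathbb E\min\Big\{1,\ell^{-1}\sum_tD_t\Big\}.$$

### B.2 The Reversed Martingale Term

Square the recursion for $Y$ and sum it. This gives
$$J_t=Q_t-\frac1\ell\sum_{u\ge t}(Z_u^2+D_u)+M_t,\qquad M_t=\frac{4\lambda}\ell\sum_{u\ge t}Y_{u+1}g_{u+1}U_u.$$
By (1), $M$ is a martingale in reversed time. Since $1-\lambda^2\ge1/\ell$, optional stopping gives $\mathbb EM_\sigma=0$ and $\mathbb EM_\sigma^2\lesssim q$. At $t=\sigma$, the subtracted sum is $\lesssim\min\{Q_\sigma,\ell^{-1}\sum_tD_t\}$. As $Q_\sigma$ is bounded,
$$\mathbb EJ_\sigma\ge q-c_1e,\qquad\mathbb EJ_\sigma^2\lesssim q,\qquad\mathbb P(\mathcal A)\le q+\mathbb EJ_\sigma^2\lesssim q.\tag{5}$$

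### B.3 The Balance Term

Summing the recursion gives $S_t=Y_t/\ell+\ell^{-2}\sum_{u\ge t}Y_{u+1}$. Since $L_*=\ell^2$, Cauchy–Schwarz yields $S_t^2\le2Q_t$. Thus
$$\mathbb E[S_0]_\Lambda^2\le2q+\Lambda^2\mathbb P(\mathcal A).\tag{6}$$

Next we bound the bias caused by clipping. Let
$$G_t=\rho_t\alpha_t(\psi_t-\psi_{t+1}),\qquad\Gamma_{u,v}=\ell^{-1}\sum_{u\le t<v}G_t,\qquad\Gamma=\Gamma_{0,L_*}.$$
Stationarity of $d_\pi$ gives $\mathbb E\Gamma=0$, and (4) gives $Z_t-G_t\asymp D_t$. So, off $\mathcal A$, every $|\Gamma_{u,v}|$ is at most a constant $c_2$.

Let $p$ be the smallest $v$ with $|\Gamma_{0,v}|>c_2$. Let $p'$ be the largest $u$ with $|\Gamma_{u,L_*}|>c_2$. These are forward and reversed stopping times, and each exists only on $\mathcal A$. Since the increments are bounded, $|\Gamma|\lesssim1$ unless both exist and $p\le p'$. In that case $|\Gamma-\Gamma_{p,p'}|\lesssim1$.

We now use a forward–backward decomposition in the manner of Lyons and Zheng (1988):
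$$G_t=(\rho_t-1)\alpha_t\psi_t-U_t\psi_{t+1}+(\alpha_t\psi_t-\alpha_{t+1}\psi_{t+1}).$$
The first term is a forward martingale difference, the second is a reversed one, and the third telescopes. Hence $|\Gamma|\le c_3+F+F'$, where
$$F=\frac1\ell\max_v\Big|\sum_{p\le t<v}(\rho_t-1)\alpha_t\psi_t\Big|,\qquad F'=\frac1\ell\max_u\Big|\sum_{u\le t<p'}U_t\psi_{t+1}\Big|.$$
Each is defined as zero if its stopping time does not exist. Doob's inequality gives
$$\mathbb EF^2+\mathbb EF'^2\lesssim L_*\ell^{-2}\,\mathbb P(\mathcal A)\lesssim q.$$
So $\mathbb E(\Gamma+1-\Lambda)_+\lesssim q/\Lambda$ whenever $\Lambda\ge2(c_3+1)$.

Since $S_0\ge\Gamma$,
$$[S_0]_\Lambda\ge\Gamma+\min\{1,S_0-\Gamma\}-(\Gamma+1-\Lambda)_+.$$
Taking expectations gives $\mathbb E[S_0]_\Lambda\ge c_4e-c_5q/\Lambda$. Choose $\Lambda'=(c_1+1)/c_4$, and then $\Lambda=\max\{2(c_3+1),2c_5\Lambda'\}$. With (5) and (6),
$$\mathbb E\Phi\ge q/2+e,\qquad\mathbb E\Phi^2\lesssim q.\tag{7}$$

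### B.4 The Size of the Signal

It remains to show that $e\gtrsim\ell\,\mathrm{Var}_\pi(g)/H$. Because of the truncation in $e$, this does not follow directly from (2). We use a capacity estimate; compare Gaudillière and Landim (2014).

Continue the behavior chain indefinitely. Put $k_t=D_t/(C\ell)\in[0,1]$. Let $\zeta$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $L_*$, and define
$$u(s)=\mathbb E\Big[1-\prod_{t<\zeta}(1-k_t)\,\Big|\,s_0=s\Big],\qquad\bar u=\mathbb Eu_0.$$
Splitting time into intervals of length $L_*$ gives $\bar u\le e\,\mathbb E\lceil\zeta/L_*\rceil\le2e$.

Conditioning on the first step gives
$$(1+1/L_*)\,u_0=\mathbb E[u_1+k_0(1-u_1)\mid s_0].$$
Take expectations, first directly and then after multiplying by $u_0$. This yields
$$\mathbb E\,k_0(1-u_1)=\bar u/L_*,\qquad\mathbb E(u_0-u_1)^2\le2\bar u/L_*.$$
For $f=(1-u)g$ we have $f_0-f_1=(1-u_1)(g_0-g_1)+g_0(u_1-u_0)$. Therefore
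$$\mathbb E_\pi(f_0-f_1)^2=\mathbb E\,\alpha_0\rho_0(f_0-f_1)^2\lesssim\ell\bar u/L_*=\bar u/\ell.$$
By (2) with $k=1$,
$$\mathrm{Var}_\pi g\le2\mathrm{Var}_\pi f+2\mathbb E_\pi u^2\lesssim H\bar u/\ell+\bar u\lesssim He/\ell.$$
Together with (7), this proves (3). Lemma 2 completes the proof. ∎

## Appendix C. Proof of Theorem 2(a)

Now $\alpha=\omega$. Let $k$ be the largest positive integer with $kC^k\le L_*$, or $k=1$ if there is none. Then $k\asymp\log2L_*$, and a block contains $\lfloor L_*/k\rfloor\gtrsim C^k$ consecutive windows of $k$ transitions. For the window starting at $t$, let
$$Z_t=\rho_t\cdots\rho_{t+k-1}\,(\alpha_t+\beta_t)(g_t-g_{t+k}).$$
Let $\bar Z$ be the average over these windows, and put $\mathcal E=\mathbb E_\pi(g_0-g_k)^2$. Since $\alpha d_0=d_\pi$, equation (4) gives
$$\bar{\mathbb E}\bar Z=\mathbb E_\pi\frac{g_0-g_k}{1-g_0}\asymp\mathcal E.$$

The conditional mean of $Z_t$ given the past is $(\alpha_t+\beta_t)(g-P^kg)(s_t)$. Its second moment is $\lesssim\mathcal E$, and so is the second moment of its average over windows. The centered terms are martingale differences with second moments $\lesssim C^k\mathcal E$. Hence $\bar{\mathbb E}\bar Z^2\lesssim\mathcal E$.

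Take $\Phi=[\bar Z]_\Lambda$, which is antisymmetric. For a large constant $\Lambda$,
$$\bar{\mathbb E}\Phi\ge\bar{\mathbb E}\bar Z-\bar{\mathbb E}\bar Z^2/\Lambda\gtrsim\mathcal E.$$
By (2), condition (3) holds with $\kappa=k$. Apply Lemma 2. ∎

## Appendix D. Proof of Theorem 1(b)

In both lower bounds, $\theta\in\{0,1\}$, $h=1/H$ and $0<\varepsilon\le1/10$. The target always takes action $0$.

### D.1 Hiding Part of the State

**Lemma 3.** Take two finite latent MDPs, indexed by $\theta$, with states $(x,z)$ and target values $R_\theta$. Suppose that:

- both satisfy Assumption 2 and realizability, and their target chains restart with probability $h$;
- they share the policies, the reward and $\Omega$, all of which depend on the state only through $x$;
- the two laws of the visible data, meaning the values of $x$ and the actions, are within total variation $1/4$.

Then there is a family of fully observed MDPs satisfying the assumptions, with the same policies, reward and class, on which every estimator has worst-case MSE at least $(R_1-R_0)^2/16$.

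*Proof.* Regard $z$ as an element of a finite cyclic group. Given keys $\xi_1,\dots,\xi_{8N^2}$ in that group, represent $(x,z)$ by $(x,I,z+\xi_I)$. The index $I$ is drawn uniformly and afresh at each step. For fixed keys this defines an MDP with the same corrections, restarts and value. Unused states receive the transitions of a fixed used state.

Now draw the keys independently and uniformly. The data contain at most $2N$ states, so their indices are distinct with probability at least $3/4$. Given distinct indices, the third coordinates are independent, uniform and independent of the visible data. The two key-averaged data laws are therefore within total variation $1/2$. Le Cam's two-point inequality gives the claim. ∎

### D.2 Construction

Here let $\ell=\lfloor\sqrt{L_*}\rfloor$ and $h'=h/(1-h)$, so that $h'\ell<1/19$. The latent states are $i=0,\dots,2\ell$, and the visible part is $x=(i-\ell)_+$. Thus the cells $1,\dots,\ell$ look like state $0$. The behavior policy is uniform on $\{0,1\}$. Put
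$$f_i=\tfrac18+h'(2\ell-1-i)\in[\tfrac18,\tfrac14]\quad(0\le i<2\ell),\qquad w(i)=1+\theta\varepsilon(i-\ell)_+/\ell,$$
$$p(0)=4,\qquad p(i)=8h'(1+\theta\varepsilon)\quad(0<i<2\ell),\qquad p(2\ell)=1+\theta\varepsilon.$$
Let $d^\theta$ be $p/w$ normalized to a probability distribution. Then $d^\theta(0)\ge0.65$, so $\nu^\theta=2d^\theta-\mathbf 1_{\{0\}}$ is a distribution with $\nu^\theta(0)\ge0.3$.

At each step a restart occurs with probability $h$. It leads to state $0$ under action $0$, and to a draw from $\nu^\theta$ under action $1$. Otherwise the state moves as in the table, and stays put with the remaining probability.

| Action | Move | Probability |
|---|---|---|
| 0 | $0\to1$ (entry) | $2h'(1+\theta\varepsilon)f_0$ |
| 0 | $i\to i+1$, for $0<i<2\ell$ | $f_i$ |
| 1 | $i\to i-1$, for $0<i<2\ell$ | $f_{i-1}w(i)/w(i-1)$ |
| 1 | $2\ell\to2\ell-1$ | $h'w(2\ell)/w(2\ell-1)$ |

Under the target and the measure $p$, the upward flow across the edge $(i,i+1)$ is $8h(1+\theta\varepsilon)f_i$. This equals the restart flow $h\sum_{i'>i}p(i')$. Hence $d_\pi\propto p$.

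Under the behavior policy, the moves in the table satisfy detailed balance for $p/w$, and the average restart law is $d^\theta$. So $d^\theta$ is stationary. The correction is proportional to $w$, depends only on $x$, and lies in $[1/1.1,1.1]$. Let $\Omega$ consist of the two corrections.

Take the reward $\mathbf 1\{x=\ell\}$. Then
$$R_\theta=\frac{1+\theta\varepsilon}{4+8f_0(1+\theta\varepsilon)},\qquad\text{so}\qquad R_1-R_0\gtrsim\varepsilon.$$

### D.3 Most Entries Cannot Be Seen

Generate the moves from independent coins, one for each time, state and action. The *schedule* consists of the actions, the restart indicators and the coins of cells $1,\dots,\ell$, all extended to infinite time. Its law does not depend on $\theta$.

For each time $t$ with $a_t=0$, place a test particle in cell $1$ at time $t+1$. Move it according to the schedule, ignoring restarts. Call $t$ *useful* if the particle reaches $\ell+1$ before $0$. Since $f_i$ is decreasing, the gambler's ruin formula gives
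$$\mathbb P(t\text{ is useful})\le\frac{1/f_0}{\sum_{i=0}^{\ell}1/f_i}\le\frac1\ell.$$

Suppressing entries at all other times leaves the visible path unchanged. To see this, suppose the original chain enters at a time that is not useful. It then remains in the hidden cells until it returns to $0$ or restarts. Test particles cannot cross, because in a given step they all move in the same direction, by at most one, and they share coins when they meet. So a particle launched during this excursion stays at or below the first one, and it also fails. The modified chain therefore waits at $0$ until the two chains meet, and both display $x=0$ in the meantime.

Given the schedule, the modified chain is a time-inhomogeneous Markov chain. We apply the chain rule for Kullback–Leibler divergence between $\theta=1$ and $\theta=0$, bounding each term by the $\chi^2$ divergence. Only four kinds of terms are nonzero.

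1. The measure $p/w$ depends on $\theta$ only on $0<i<2\ell$. There its mass is $O(\ell h)$ and its relative change is at most $\varepsilon$. So the initial state and each restart cost $O(\varepsilon^2\ell h)$.
2. Each useful time costs $O(\varepsilon^2h)$.
3. A step from $\ell<i<2\ell$ costs $O(\varepsilon^2/\ell^2)$. These states are visible, so at each time they have their stationary probability $O(\ell h)$.
4. A step from $2\ell$ costs $O(h\varepsilon^2/\ell^2)$.

The divergence between the visible data laws is therefore
$$\lesssim n\varepsilon^2h\big(\ell(1+Lh)+L/\ell\big)\lesssim\frac{\varepsilon^2N}{H\sqrt{L_*}},$$
where we used $1+Lh\le2L/L_*$. Take $\varepsilon^2=c\min\{1,H\sqrt{L_*}/N\}$ with $c$ small. Pinsker's inequality and Lemma 3 finish the proof. ∎

## Appendix E. Proof of Theorem 2(b)

### E.1 Construction

Set
$$k=\lceil\log_22L_*\rceil,\qquad K=\lfloor\sqrt{H/k}\rfloor\ge2,\qquad\delta=\varepsilon/K,\qquad A=\lfloor1/(4\delta)\rfloor.$$
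Let $\mu$ be the distribution on $\delta\mathbb Z\cap[-1/4,1/4]$ with $\mu(\delta a)\propto(A-|a|)_+^2$.

Every latent state carries a hidden value $y$ in the support of $\mu$, and is visibly *idle* or *active*. An active state also has a visible position $i\in\{1,\dots,K\}$, a visible clock in $\mathbb Z_k$, and a hidden sign $v$. To *activate with mean $u$* is to draw the position and the clock uniformly, and to draw $v$ independently with mean $u$.

- **Action 0, with probability $h$.** Restart: draw a new $y\sim\mu$, and with equal probabilities become idle or activate with mean $\theta\delta$.
- **Action 0, otherwise.** An idle state stays put, and an active state advances its clock. When the clock wraps around, a *move* occurs: $i$ becomes $i+v$, clipped to $\{1,\dots,K\}$, and $v$ is redrawn with mean $\theta\delta$.
- **Action $j\in\{1,2\}$.** The value $y$ is kept. An active state becomes idle. An idle state activates with mean $\theta\delta+(-1)^jy$.

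Behavior $j$ takes action $0$ with probability $1/2$. Otherwise it takes action $j$ when idle and action $1$ when active.

### E.2 Realizability and Coverage

Under the target and under both behaviors, the chain is idle with stationary probability $1/2$, independently of $y\sim\mu$. So $d_1=d_2$ on idle states. The mixed policy is therefore $(\frac12,\frac14,\frac14)$ when idle and $(\frac12,\frac12,0)$ when active, for both values of $\theta$.

Let $q_\theta$ be the clipped walk whose steps have mean $\theta\delta$. Its invariant law has largest-to-smallest ratio at most $((1+\delta)/(1-\delta))^{K-1}\le5/4$. Comparing with this invariant law shows that the walk, started uniformly, has a law within a factor $5/4$ of uniform after any number of moves.

Condition an active state on the time and type of its last activation. These have the same law under both behaviors and are independent of $y$. The conditional law of the state is affine in the mean used at activation. The terms $\pm y$ therefore cancel exactly in $d_0=(d_1+d_2)/2$.

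It follows that, under both $d_0$ and $d_\pi$, an active state has independent $v$ and $y$, which are also independent of the position and clock. The sign has mean $\theta\delta$ and $y\sim\mu$. Hence $d_\pi/d_0$ depends only on the visible state, and it lies in $[16/25,25/16]$. Let $\Omega$ consist of these two pooled corrections.

Adding $\pm y$ changes each sign probability by a factor in $[2/3,4/3]$. So $d_j/d_0\in[2/3,4/3]$, and Assumption 2 holds with $C=3$.

### E.3 The Values Are Separated

Let $\varphi(i)=-\cos(\pi(i-\frac12)/K)$. Give reward $(1+\varphi(i))/2$ to active states and zero to idle states. Since $\varphi(0)=\varphi(1)$ and $\varphi(K+1)=\varphi(K)$,
$$q_\theta\varphi(i)=\cos(\pi/K)\,\varphi(i)+\theta\delta\,\frac{\varphi(i+1)-\varphi(i-1)}2.$$
The last fraction is nonnegative, and its sum over $i$ is $2\cos(\pi/(2K))\ge\sqrt2$.

Let $m_t$ be the mean of $\varphi$ after $t$ moves from a uniform start. If $\theta=0$, then $m_t=0$. If $\theta=1$, then every position has probability at least $4/(5K)$, so
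$$m_{t+1}\ge\cos(\pi/K)\,m_t+\varepsilon/K^2.$$
Hence $m_t\ge0$ for all $t$, and $m_t\gtrsim\varepsilon$ for $t\ge K^2$.

Under the target, the time since the last restart is at least $H\ge kK^2$ with probability $(1-h)^H\ge1/4$. An active state has then made at least $K^2$ moves. Therefore $R_1-R_0\gtrsim\varepsilon$.

### E.4 The Data Laws Are Close

Construct a stationary trajectory of behavior $j$ on all integer times. Its schedule consists of the actions, the restart times, the idle or active choices, the positions and clocks drawn at activations, and uniform variables used to draw signs when action $j$ activates. The schedule has the same law for both values of $\theta$, and it determines the times of all moves.

Given the schedule, the visible path on $[0,L]$ is a fixed function, not depending on $\theta$, of the following independent variables.

1. For the last restart before time $0$ and for each restart in $[0,L)$: the number $\theta\delta+(-1)^jy$, and the sign drawn at that restart, if any.
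2. The signs drawn at moves that affect the visible path on $[0,L]$.

A sign drawn by a move at step $t$ is used at step $t+k$, and only if the next $k$ actions are all $0$. It can matter only if $t+k<L$. If $t<-k$, all actions at steps $t+1,\dots,-1$ must also be $0$. So the expected number of variables of the second kind is at most $(L+2)2^{-k}$. The expected total is
$$\lesssim1+Lh+L2^{-k}\lesssim L/L_*.$$

Each variable has squared Hellinger distance $O(\delta^2)$ between the two hypotheses. For a sign this is immediate. For $\theta\delta+(-1)^jy$, the distance is
$$\sum_a\Big(\sqrt{\mu(\delta a)}-\sqrt{\mu(\delta a-\delta)}\Big)^2=\frac{2A}{(2A^3+A)/3}\le\frac3{A^2}\lesssim\delta^2.$$
Squared Hellinger distance is subadditive over independent variables, averages over the common schedule, and cannot increase under a function. For all $n$ trajectories it is therefore
$$\lesssim\frac{nL\delta^2}{L_*}\lesssim\frac{\varepsilon^2N\log2L_*}{HL_*}.$$
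Take $\varepsilon^2=c\min\{1,HL_*/(N\log2L_*)\}$ with $c$ small, so that the total variation distance is at most $1/4$. Apply Lemma 3. Its encoding preserves the mixed policy, which depends only on the visible state. ∎
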